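# Minimax Rank Based Tests for High Dimensional White Noise against Monotone Dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract:* High-dimensional white noise tests usually examine the component series two at a time, although the purpose of the diagnostic is to learn whether the series can be forecast from their joint past. This paper connects the two questions for monotone nonlinear dynamics, without sparsity, additivity, smoothness or moment assumptions. We bound the Azadkia–Chatterjee predictability of a series by a sum of pairwise rank autocovariances. The bound contains a logarithmic gain, which holds for logistic scores and fails for Wilcoxon and normal scores. We then find minimax detection rates, including their logarithmic factors. With $n$ observations of $p$ series and cross-sectional dependence of strength $\lambda\in[1,p]$, the rate for the average predictability of a cooperative system is $\lambda/(\sqrt n\log n)$, so the dimension itself has no effect. When one-lag effects of unknown signs are admitted, it is $\sqrt{\lambda p}/(\sqrt n\log n)$. For a single predictable series in a cooperative system, it is $\sqrt{\lambda p/(n\log n)}$. One rank based test attains all three rates and controls the level in finite samples under arbitrary cross-sectional dependence.

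## 1 Introduction

A white noise test is used to decide whether a time series contains anything left to model. In panels from finance, neuroscience or epidemiology, the number of series may exceed the number of time points. Each series may also react nonlinearly to the past of all the others, so that estimating the dynamics is out of reach.

Most available tests therefore work with pairs of series. Chang, Yao and Zhou (2017) used the largest lagged correlation. Li et al. (2019) and Chang et al. (2026) used sums of squared autocovariances, and Feng, Liu and Ma (2022) combined the two types. Tsay (2020) introduced a max-type Spearman test. Chen, Song and Feng (2025) treated three families of rank correlations under cross-sectional dependence, and proposed sum-type and combined rank tests as the next step; see also Feng (2026). Kernel tests, such as that of Li, Xu and Zhou (2026), use the whole vector, but no test has uniform power against unrestricted dependence.

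Let $\varepsilon_1,\dots,\varepsilon_n$ be observations of a strictly stationary series in $\mathbb R^p$. As in Chen, Song and Feng (2025), the null hypothesis is
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\ \text{are i.i.d., with an arbitrary law on }\mathbb R^p .$$
The power results for the pairwise tests above assume that the pairwise correlations are large enough. They leave open how predictable a process can be while escaping detection. This is a real gap, since a series can be strongly predictable when all its lagged Spearman correlations are of order $1/p$.

We answer this question for monotone dynamics. Monotonicity is invariant under increasing transformations of the series, which makes it a natural structure for rank methods. It covers threshold rules, maxima, contagion and interactions of every order.

Our main tools come from the study of Boolean functions. The influence inequalities are due to Kahn, Kalai and Linial (1988), Bourgain et al. (1992) and Talagrand (1994), and Keller (2011) identified the entropy weight for continuous variables. Blum, Burch and Langford (1998) used random monotone formulas for lower bounds in weak learning, which O'Donnell and Wimmer (2013) matched through influence inequalities. The closest testing results concern uniformity of monotone and unate distributions (Rubinfeld and Servedio, 2009; Adamaszek, Czumaj and Sohler, 2010; Lee et al., 2026). There the observations are independent and the null is a known product law. Here the null law is unknown, the independent inputs are not observed, and every series may be both a cause and an effect. A qualitative ancestor of our inequality is the fact that uncorrelated associated variables are independent (Newman and Wright, 1981).

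The paper makes three contributions.

1. We prove an inequality between joint predictability and pairwise rank autocovariances. It allows feedback and infinite memory, and its constant does not depend on the dimension.
2. We construct a combination of max-type and sum-type rank statistics with uniform power against these dynamics.
3. We prove matching lower bounds for all tests, at every strength of cross-sectional dependence. To our knowledge, these are the first minimax rates for high-dimensional white noise testing in which the signal is nonparametric joint predictability.

Section 2 contains the results and examples, and Section 3 concludes. The proofs are in Section 4.

## 2 Rank based tests

Write $\ell(u)=\log\{u/(1-u)\}$. We use $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. Fix constants $B,\kappa\ge1$. In asymptotic statements $n^{1/\kappa}\le p\le n^{\kappa}$. Positive constants $c,C$ do not depend on $n$, $p$ or the process.

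### 2.1 Predictability and pairwise rank autocovariances

Under the alternative we use a causal representation, as in Wu (2005):
$$\varepsilon_{t,j}=G_j(z_t,z_{t-1},\dots;\zeta_t),\qquad 1\le j\le p .$$
The shocks $z_{t,i}$, $1\le i\le p$, are i.i.d. standard logistic variables. Any other shock law can be absorbed into $G_j$. The $\zeta_t$ are arbitrary i.i.d. random elements, independent of the shocks, and represent contemporaneous factors or noise. The distribution function $F_j$ of $\varepsilon_{t,j}$ is continuous, and $U_{t,j}=F_j(\varepsilon_{t,j})$.

For $1\le K\le\infty$, define the predictability of series $j$ by
$$\xi_j(K)=6\int_0^1\operatorname{var}(f_{j,v})\,dv,\qquad f_{j,v}=P(U_{t,j}>v\mid z_{t-1},\dots,z_{t-K}).$$
This is the coefficient of Azadkia and Chatterjee (2021). It lies in $[0,1]$ and vanishes exactly when $\varepsilon_{t,j}$ is independent of these shocks jointly. The same coefficient computed from the entire observed past is at most $\xi_j(\infty)$, with equality for autoregressions. Let $\bar\xi(K)=p^{-1}\sum_j\xi_j(K)$.

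We need two conditions.

- **(C1)** One of the following holds.
  - (a) *Cooperative dynamics.* Every $G_j$ is nondecreasing in every shock.
  - (b) *One lag with unknown signs.* We have $\varepsilon_{t,j}=G_j(z_{t,j},z_{t-1};\zeta_t)$, where $G_j$ is nondecreasing in $z_{t,j}$ and in each $\sigma_{ij}z_{t-1,i}$, for some $\sigma_{ij}\in\{-1,1\}$.
- **(C2)** For all $i$ and $|x|\ge B$,
$$P\{\ell(U_{t,i})/x\ge1/B\mid z_{t,i}=x\}\ge3/4 .$$
Under (C1)(a), this is required conditionally on every value of the other shocks as well.

Condition (C2) says that an extreme shock tends to give its own series an extreme rank. It makes the shocks visible in the data, and excludes representations of white noise such as $\varepsilon_t=z_{t-1}$.

The pairwise quantities that we use are
$$\gamma_{ij}(k)=\operatorname{cov}\{\ell(U_{t,i}),U_{t+k,j}\}\in[-1,1].$$

**Theorem 1.** *Suppose (C1) and (C2) hold. For every $p$, every $j$ and every $1\le K\le\infty$,*
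$$\xi_j(K)\le C\sum_{k=1}^K\sum_{i=1}^p\frac{|\gamma_{ij}(k)|}{\log\{e/|\gamma_{ij}(k)|\}},$$
*where $C$ depends only on $B$. Under (C1)(a), all $\gamma_{ij}(k)$ are nonnegative.*

Thus monotone dependence cannot be confined to interactions. If no single pair is strongly correlated, the total pairwise signal exceeds the predictability by a logarithmic factor.

**Remark.** A restriction such as (C1) is necessary. Let $\varepsilon_{t,1}=z_{t,1}$ and $\varepsilon_{t,2}=z_{t,2}+1(z_{t-1,1}\in A)$, where $A$ contains each cell of a fine partition independently with probability $1/2$. For fixed $n$, the averaged law of the data approaches white noise in total variation as the cells shrink, while $\xi_2(1)$ stays away from zero.

Monotonicity in the observed past is not enough either. Cross-sectionally demeaned variables lie on a hyperplane in which no two points are comparable. Every subset of that hyperplane is the trace of an increasing set, so the same construction applies.

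### 2.2 The test and its power

Let $m=\lfloor n/5\rfloor$ and $J_h=\{2hm+1,\dots,2hm+m\}$ for $h=0,1,2$. Each observation in $J_1\cup J_2$ is ranked against the reference block $J_0$:
$$Y_{t,i}=\frac1m\sum_{s\in J_0}1(\varepsilon_{s,i}\le\varepsilon_{t,i}),\qquad X_{t,i}=\ell_\tau(Y_{t,i}).$$
Here $\ell_\tau$ is $\ell$ clipped to $[-\tau,\tau]$, and $\tau=(\log n)/10$. For $h=1,2$ and $1\le k\le K<m$, put
$$\hat\Gamma^{(h)}(k)=\frac1m\sum_{t:\ t,\,t+k\in J_h}(X_t-\bar X^{(h)})(Y_{t+k}-\bar Y^{(h)})^\top ,$$
where bars denote means over $J_h$. We combine four statistics:
$$M_n=\max_{i,j,k}|\hat\Gamma^{(1)}_{ij}(k)|,\qquad L_n=\sum_{i,j,k}\hat\Gamma^{(1)}_{ij}(k),$$
$$Q_n=\sum_{i,j,k}\hat\Gamma^{(1)}_{ij}(k)\hat\Gamma^{(2)}_{ij}(k),\qquad R_n=\max_j\sum_{i,k}\hat\Gamma^{(1)}_{ij}(k).$$
Their upper-tail p-values are obtained by permuting the vectors $\varepsilon_t$ within $J_1$ and, independently, within $J_2$. Let $T_\alpha=1$ if one of the four p-values is at most $\alpha/4$, and $T_\alpha=0$ otherwise.

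Let $\rho(k)$ and $\beta(k)$ be the maximal correlation and the absolute regularity coefficient between $\{\varepsilon_t:t\le0\}$ and $\{\varepsilon_t:t\ge k\}$. The power analysis uses two further conditions.

- **(C3)** $\rho(k)\le Be^{-k/B}$ for all $k\ge1$, and $\beta(m)\le B/n$.
- **(C4)** For all univariate functions $\phi_i$ with $E\phi_i(\varepsilon_{t,i})=0$,
$$\Big\|\sum_i\phi_i(\varepsilon_{t,i})\Big\|_4^2\le B\lambda\sum_i\|\phi_i(\varepsilon_{t,i})\|_4^2 .$$

The parameter $\lambda=\lambda_n\in[1,p]$ measures cross-sectional dependence, in the manner of a largest eigenvalue. If $B\ge2$, independent groups of at most $\lambda$ series satisfy (C4). With $\lambda=p$, the condition holds for every law.

Let $\mathcal A(\lambda)$ and $\mathcal B(\lambda)$ be the processes satisfying (C2)–(C4) together with (C1)(a) and (C1)(b), respectively. We study three alternatives.

| $l$ | Alternative $H_a^{(l)}(\delta)$ | Rate $r_{n,l}$ |
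|---|---|---|
| 1 | processes in $\mathcal A(\lambda)$ with $\bar\xi(K)\ge\delta$ | $\lambda/(\sqrt n\log n)$ |
| 2 | processes in $\mathcal A(\lambda)\cup\mathcal B(\lambda)$ with $\bar\xi(K)\ge\delta$ | $\sqrt{\lambda p}/(\sqrt n\log n)$ |
| 3 | processes in $\mathcal A(\lambda)$ with $\max_j\xi_j(K)\ge\delta$ | $\sqrt{\lambda p/(n\log n)}$ |

**Theorem 2.**

*(i) Under $H_0$, $P(T_\alpha=1)\le\alpha$ for all $n$ and $p$.*

*(ii) Let $K=O(\log n)$ and $l\in\{1,2,3\}$. If $\delta_n/(K^{3/2}r_{n,l})\to\infty$, then*
$$\inf_{H_a^{(l)}(\delta_n)}P(T_\alpha=1)\to1 .$$

*(iii) There is $C_0=C_0(B,\kappa)$ such that, if also $K\ge C_0\log n$, part (ii) holds with $\xi_j(\infty)$ in place of $\xi_j(K)$.*

The test does not use $\lambda$, $B$, the signs or the marginal laws. By part (iii), a logarithmic number of lags suffices to detect predictability from the entire past.

### 2.3 Rate optimality

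The next theorem applies to all tests, including those that use the raw observations and statistics of arbitrarily high order.

**Theorem 3.** *There are absolute constants $B_0,c_0>0$ with the following property. Let $B\ge B_0$, $1\le K\le\infty$ and $l\in\{1,2,3\}$. If $\delta_n\le c_0$ and $\delta_n/r_{n,l}\to0$, then every sequence of tests $T$ of level $\alpha$ under $H_0$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{H_a^{(l)}(\delta_n)}P(T=1)\le\alpha .$$
*For bounded $\lambda$, this remains true when predictability is computed from the observed past.*

For fixed $K$, the three entries in the table are therefore the minimax rates. Consider bounded $\lambda$ and a small fixed amount of predictability. Cooperative dynamics are then detected for every polynomially growing $p$. With unknown signs, the critical dimension is $p\asymp n\log^2n$. For one predictable series in a cooperative system, it is $p\asymp n\log n$.

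### 2.4 Examples

**Example 1 (Nonlinear moving averages).** Let $\varepsilon_{t,j}=Z_{t,j}+f_j(Z_{t-1},\dots,Z_{t-q})$, where $q$ is fixed and the $Z_{t,j}$ are i.i.d. normal, logistic or Student variables. Let the $f_j$ be uniformly bounded. Then (C2) and (C3) hold for large $B$. Condition (C1) holds if the $f_j$ are nondecreasing, or if $q=1$ and they are monotone in each argument. They may be discontinuous and depend on all their arguments.

**Example 2 (Autoregressions).** Let $\varepsilon_t=f(\varepsilon_{t-1})+Z_t$ with $Z_t\sim N(0,I_p)$. Suppose that $f$ is nondecreasing, has uniformly bounded coordinates, and has Euclidean Lipschitz constant at most a fixed $\varrho<1$. Conditions (C1)(a) and (C2) hold as in Example 1.

The stationary law has Poincaré constant at most $(1-\varrho^2)^{-1}$, and the transition operator $\mathsf P$ satisfies
$$|\nabla \mathsf Ph(x)|^2\le\varrho^2\operatorname{var}\{h(\varepsilon_t)\mid\varepsilon_{t-1}=x\}.$$
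These facts give $\rho(k)\le\varrho^k$, and coupling gives $\beta(k)\le C\sqrt p\,\varrho^{k-1}$. For $h=\sum_i\phi_i$, the conditional variance above is at most $C\sum_i\|\phi_i\|_4^2$. Thus $\mathsf Ph$ is Lipschitz, while $h(\varepsilon_t)-\mathsf Ph(\varepsilon_{t-1})$ is a conditionally independent sum. Hence (C4) holds with $\lambda=1$.

**Example 3 (The choice of scores).** Let $\varepsilon_{t,j}=z_{t,j}$ for $j\ge2$, and
$$\varepsilon_{t,1}=z_{t,1}+1\big(\max_iz_{t-1,i}>\log p\big).$$
Here $\lambda=1$ and $\xi_1(1)\asymp1$. For $i\ge2$, the covariance between a score of $\varepsilon_{t,i}$ and $U_{t+1,1}$ is of the same order as the covariance of that score with $1(z_{t,i}>\log p)$. The order is $1/p$ for Wilcoxon scores, $\sqrt{\log p}/p$ for normal scores and $(\log p)/p$ for logistic scores. Theorem 1 is therefore sharp, and it is false for the first two scores.

The usual power condition for the max-type Spearman test requires $p\lesssim\sqrt{n/\log n}$ in this example. Theorem 2 gives consistency for $p=o(n\log n)$.

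## 3 Conclusion

For the monotone dynamics studied here, suitably aggregated pairwise rank statistics are minimax rate optimal for detecting joint predictability. In cooperative systems, the difficulty of detecting average predictability is governed by cross-sectional dependence and not by dimension.

Several questions remain. Unknown signs are covered only for moving averages of order one, because direct and indirect effects may cancel under feedback. In the cooperative case, (C2) excludes unbounded additive links. For growing $K$, our upper and lower bounds differ by the factor $K^{3/2}$. Finally, sample splitting costs a constant factor, and we have not studied finite-sample power.

## 4 Proof of Theorems

### 4.1 Proof of Theorem 1

Put $\sigma_{ij}=1$ under (C1)(a). The function
$$q\mapsto\sigma_{ij}P\{U_{t+k,j}>v\mid z_{t,i}=\ell(q)\}$$
is nondecreasing on $(0,1)$. Let $\mu^v_{ijk}$ be its Stieltjes measure, which has mass at most one. Write $\bar q=\min(q,1-q)$ and
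$$\operatorname{Ent}(q)=\int_q^1\ell(u)\,du=-q\log q-(1-q)\log(1-q)\asymp\bar q\log(e/\bar q).$$
Define the influences
$$I_{ijk}(v)=\int\operatorname{Ent}\,d\mu^v_{ijk},\qquad I_{ijk}=\int_0^1I_{ijk}(v)\,dv\le1 .$$
The first lemma uses the digit argument of Bourgain et al. (1992) and Keller (2011). An additional step makes the denominator independent of $v$.

**Lemma 1.** *Under (C1), for every $v\in(0,1)$,*
$$\operatorname{var}(f_{j,v})\le C\sum_{k\le K}\sum_i\frac{I_{ijk}(v)}{\log(e/I_{ijk})}.$$

**Proof.** For a function $f$ of independent fair bits, let $D_bf$ be the difference between its values with bit $b$ set to one and to zero. Theorem 1.5 of Talagrand (1994) states that, for real-valued $f$,
$$\operatorname{var}f\le C\sum_b\frac{\|D_bf\|_2^2}{\log(e\|D_bf\|_2/\|D_bf\|_1)} .$$
Suppose $0\le f\le1$ and put $a_b=\|D_bf\|_1$, so that $\|D_bf\|_2^2\le a_b$. Separating the cases $\|D_bf\|_2^2\ge a_b^{3/2}$ and $\|D_bf\|_2^2<a_b^{3/2}$ gives
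$$\operatorname{var}f\le C\sum_ba_b/\log(e/a_b).\tag{4.1}$$
This extends to countably many bits by martingale convergence, since averaging out bits does not increase any $a_b$.

Apply (4.1) to $f_{j,v}$, as a function of the binary digits of the uniform variables $\ell^{-1}(z_{t-k,i})$. Let $b$ be the $r$th digit of one such variable. By monotonicity $D_bf_{j,v}$ has constant sign, so
$$a_b(v)=|ED_bf_{j,v}|=2|E\{(2b-1)f_{j,v}\}|.$$
Flipping the $r$th digit moves a uniform variable across $q$ with probability at most $2\min(2^{-r},\bar q)$. Summing over the digits of this variable,
$$\sum_ba_b(v)\le2\int\sum_{r\ge1}\min(2^{-r},\bar q)\,\mu^v_{ijk}(dq)\le CI_{ijk}(v).\tag{4.2}$$

Since $E|f_{j,v}-f_{j,v'}|=|v-v'|$, the function $a_b(\cdot)$ is 2-Lipschitz with values in $[0,1]$. Hence
$$\sup_va_b(v)^2\le4\int_0^1a_b(v)\,dv\le CI_{ijk},$$
and so $\log\{e/a_b(v)\}\ge c\log(e/I_{ijk})$. Together with (4.1) and (4.2), this proves the lemma. $\square$

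**Lemma 2.** *Assume (C1) and (C2). Let $1\le\tau\le\infty$, and let $\phi$ be nondecreasing with $|\phi-\ell_\tau|\le1/4$. Then*
$$\sigma_{ij}\operatorname{cov}\{\phi(U_{t,i}),1(U_{t+k,j}>v)\}\ge c\int\bar q\min\{\log(e/\bar q),\tau\}\,\mu^v_{ijk}(dq).$$

**Proof.** Let $g(x)$ be the conditional mean of $\phi(U_{t,i})$ given $z_{t,i}=x$. Under (C1)(a), condition on all other shocks as well. The function $g$ is nondecreasing.

Fix $x=\ell(q)$, and put $x_+=\max(x,B)$ and $x_-=\min(x,-B)$. Evaluate $U_{t,i}$ at $x_+$ and $x_-$ with the same remaining randomness. The difference of the two scores is nonnegative, and the two events in (C2) hold together with probability at least $1/2$. Consequently
$$g(x_+)-g(x_-)\ge\tfrac12\{\min(x_+/B,\tau)+\min(|x_-|/B,\tau)-\tfrac12\}\ge c\min\{\log(e/\bar q),\tau\}.$$
For a logistic variable $z$, both $P(z\ge x_+\mid z>x)$ and $P(z\le x_-\mid z\le x)$ are at least $P(z\ge B)$. Therefore
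$$\begin{aligned}\operatorname{cov}\{g(z),1(z>x)\}&=q(1-q)\big[E\{g(z)\mid z>x\}-E\{g(z)\mid z\le x\}\big]\\&\ge c\,\bar q\min\{\log(e/\bar q),\tau\}.\end{aligned}\tag{4.3}$$

Under (C1)(b), both sides of the lemma vanish for $k\ge2$. For $k=1$, the variables $U_{t,i}$ and $U_{t+1,j}$ are conditionally independent given $z_{t,i}$. Integrating (4.3) against $\mu^v_{ij1}$ gives the assertion.

Under (C1)(a), first average the two variables in the covariance over the independent elements $\zeta_t$ and $\zeta_{t+k}$. This leaves their covariance unchanged. Now decompose the covariance by conditioning on all shocks except $z_{t,i}$. The two conditional means are nondecreasing functions of independent variables, so their covariance is nonnegative by the inequality of Harris (1960). The conditional covariance is bounded below by integrating (4.3) against the Stieltjes measure of the second variable in $z_{t,i}$. The expectation of that measure is $\mu^v_{ijk}$. $\square$

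Take $\phi=\ell$ and $\tau=\infty$ in Lemma 2, and integrate over $v$. This gives $\sigma_{ij}\gamma_{ij}(k)\ge cI_{ijk}$. Now integrate Lemma 1 over $v$. The function $x/\log(e/x)$ is increasing on $(0,1]$, and changes by a bounded factor when $x$ does. Theorem 1 follows. $\square$

### 4.2 Proof of Theorem 2

**Lemma 3.** *Let $\pi$ be a uniform permutation of $\{1,\dots,m\}$, with $m\ge4$ and $1\le k<m$.*

*(i) If the matrix $A$ has zero row and column sums, then*
$$E\Big(\sum_{t\le m-k}A_{\pi(t),\pi(t+k)}\Big)^2\le C|A|^2/m .$$

*(ii) If $\sum_ax_a=0$ and $\max_a|y_a|\le1$, then for $u>0$,*
$$P\Big\{\Big|\sum_{t\le m-k}x_{\pi(t)}y_{\pi(t+k)}\Big|>(\sqrt k+u)|x|\Big\}\le2me^{-u^2/32}.$$

**Proof.** (i) The squared terms contribute at most $C|A|^2/m$. There are at most $2m$ cross terms with three distinct indices, and at most $m^2$ with four. Express each sum over distinct indices by inclusion–exclusion. Any sum in which a free index occurs only once vanishes. What remains is a bounded combination of $|A|^2$, $\operatorname{tr}(A^2)$, $(\operatorname{tr}A)^2$ and $\sum_aA_{aa}^2$, each at most $m|A|^2$ in absolute value. Dividing by the number of distinct triples or quadruples proves the bound.

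(ii) The map $t\mapsto t+k$ consists of $k$ paths. Join them into one cycle. This adds $k$ terms, whose total is at most $\sqrt k|x|$ in absolute value. The sum becomes $\sum_ax_ay_{\omega(a)}$, where $\omega$ is a uniform $m$-cycle. The law of $\omega$ has density at most $m$ with respect to a uniform permutation.

For a uniform permutation, the sum has mean zero. Reveal the values $\omega(a)$ in order of decreasing $|x_a|$. Exchanging $\omega(a)$ with a later value changes the sum by at most $4|x_a|$, which bounds the corresponding martingale increment. Azuma's inequality completes the proof. $\square$

Under $H_0$, the law of the data is invariant under the permutations used by the test. Part (i) of Theorem 2 follows from Bonferroni's inequality. For parts (ii) and (iii), fix an arbitrary sequence of alternatives.

**Step 1. The reference block.** By (C3), we may treat the three blocks as independent, at a total variation cost of at most $2B/n$.

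Let $W_t$ be a fixed centered function of $\varepsilon_t$. Interpolation between $L^2$ and $L^\infty$ gives $\|E(W_k\mid\varepsilon_s,s\le0)\|_q\le2\rho(k)^{2/q}\|W_0\|_q$ for $q\ge2$. Decomposing $W_t$ into martingale differences and applying Burkholder's inequality yields
$$\Big\|\sum_{t=1}^{N}W_t\Big\|_q\le C_q\sqrt N\,\|W_0\|_q\qquad(N\ge1).\tag{4.4}$$
If $W_t$ is instead a function of $(\varepsilon_t,\varepsilon_{t+k})$ with $k\le K$, summing covariances gives
$$\operatorname{var}\Big(\sum_{t=1}^NW_t\Big)\le CKN\operatorname{var}W_0 .\tag{4.5}$$

Apply (4.4), with a large fixed $q$, to indicators on a grid of $n$ quantiles. With probability tending to one, all $p$ empirical distribution functions from $J_0$ are uniformly within $n^{-1/5}$ of the true ones. We condition on such a block $J_0$.

The Lipschitz constant of $\ell_\tau$ is $O(n^{1/10})$. Hence $X_{t,i}=\phi_i(U_{t,i})$ almost surely, with $\phi_i$ as in Lemma 2. Let $X_t^\circ,Y_t^\circ$ be the score vectors centered at their expectations, and put $\Gamma(k)=EX_t^\circ Y_{t+k}^{\circ\top}$. Their coordinates have bounded fourth moments, so (C4) gives
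$$\|a^\top X_t^\circ\|_4^2+\|a^\top Y_t^\circ\|_4^2\le C\lambda|a|^2,\qquad E|X_t^\circ|^4+E|Y_t^\circ|^4\le Cp^2 .\tag{4.6}$$

**Step 2. The signal.** Split the integral in Lemma 2 at $\bar q=(np)^{-3}$. Since $\tau\asymp\log(np)$,
$$\sigma_{ij}\operatorname{cov}\{X_{t,i},1(U_{t+k,j}>v)\}\ge cI_{ijk}(v)-(np)^{-2}.\tag{4.7}$$
Passing to subsequences, we distinguish two cases.

*Case I: $I_{ijk}\ge n^{-1/20}$ for some $i,j$ and $k\le K$.* Integrate (4.7) over $v$ and use $|Y_{t,j}-U_{t,j}|\le n^{-1/5}$. This gives $|\Gamma_{ij}(k)|\ge cn^{-1/20}$.

*Case II: all these influences are below $n^{-1/20}$.* Write $V_j(v)=\operatorname{var}(f_{j,v})$. Lemma 1 gives
$$\sum_{k\le K}\sum_iI_{ijk}(v)\ge cV_j(v)\log n-n^{-2}.\tag{4.8}$$
In part (iii), $V_j$ is defined with the infinite past. Inequality (4.8) still holds, because Lemma 2 with $\phi=\ell$ gives $I_{ijk}(v)\le C\rho(k)$, and $p\sum_{k>K}\rho(k)\le n^{-3}$ for large $C_0$.

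The score $Y_{t+k,j}$ is almost surely the average of $1(U_{t+k,j}>v)$ over $v=U_{s,j}$, $s\in J_0$. By (4.7) and (4.8), for every $j$,
$$\sum_{i,k}\sigma_{ij}\Gamma_{ij}(k)\ge\frac{c\log n}m\sum_{s\in J_0}V_j(U_{s,j})-\frac1n .$$
The variable $6p^{-1}\sum_jV_j(U_{s,j})$ is nonnegative and bounded, with mean $\bar\xi$. By (4.4), its average over $J_0$ has variance at most $C\bar\xi/n$. For $l=1,2$ we have $n\bar\xi\to\infty$, so with probability tending to one,
$$\sum_{i,j,k}\sigma_{ij}\Gamma_{ij}(k)\ge cp\,\bar\xi\log n .\tag{4.9}$$
For $l=3$, the same argument applied to an index $j$ maximizing $\xi_j$ gives
$$\sum_{i,k}\Gamma_{ij}(k)\ge c\,\xi_j\log n .\tag{4.10}$$

**Step 3. Sampling error.** In either block, let $\Delta(k)=\hat\Gamma(k)-(1-k/m)\Gamma(k)$. This is the sum of
$$\Delta_0=m^{-1}\sum_t\{X_t^\circ Y_{t+k}^{\circ\top}-\Gamma(k)\}$$
and three terms $uv^\top$ with coefficients in $[-1,1]$. Here $mu$ and $mv$ are sums of at most $m$ consecutive $X_t^\circ$ and $Y_t^\circ$, respectively. By (4.4) and (4.5), for fixed vectors $a,b$,
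$$\|a^\top\Delta(k)b\|_2\le C\sqrt{K/n}\,\|a^\top X_t^\circ\|_4\|b^\top Y_t^\circ\|_4 .\tag{4.11}$$

For a random matrix $D$, let $\nu(D)=|E\operatorname{vec}(D)\operatorname{vec}(D)^\top|$. With stars denoting independent copies, $\nu(D)^2=E\langle D,D^*\rangle^2$. The Frobenius norm is monotone on positive semidefinite matrices. Applying (4.5) to every linear functional of $\Delta_0$, and then using (4.6), we get
$$\nu(\Delta_0)\le\frac{CK}n\nu(X_t^\circ Y_{t+k}^{\circ\top})\le\frac{CK}n\|\langle X_t^\circ,X_t^{\circ*}\rangle\|_4\|\langle Y_t^\circ,Y_t^{\circ*}\rangle\|_4\le\frac{CK\lambda p}n .$$
Similarly, (4.4) and (4.6) give
$$\nu(uv^\top)\le\|\langle u,u^*\rangle\|_4\|\langle v,v^*\rangle\|_4\le C\lambda p/n^2 .$$
Thus $\nu\{\Delta(k)\}\le CK\lambda p/n$.

Also $E\langle\Delta(k),\Gamma(k)\rangle^2\le\nu\{\Delta(k)\}|\Gamma(k)|^2$, and the two blocks are independent. With $g^2=\sum_k|\Gamma(k)|^2$, it follows that
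$$Q_n=\{1+o(1)\}g^2+O_P\big(gK\sqrt{\lambda p/n}+K^2\lambda p/n\big).\tag{4.12}$$

**Step 4. Critical values.** Let $\tilde X_h,\tilde Y_h$ be the $m\times p$ score matrices of block $h$, centered by their column means. Centering does not increase norms. By (4.6), $|\tilde X_1\mathbf1|^2$ and $|\tilde Y_1\mathbf1|^2$ are $O_P(n\lambda p)$, while $|\tilde X_1\tilde X_2^\top|^2$ and $|\tilde Y_1\tilde Y_2^\top|^2$ are $O_P(n^2\lambda p)$.

For $L_n$, apply Lemma 3(i) with $A=(\tilde X_1\mathbf1)(\tilde Y_1\mathbf1)^\top$. For $Q_n$, apply it first to $A=\tilde X_1\hat\Gamma^{(2)}(k)\tilde Y_1^\top$, and then to each entry of $A$ as a function of the second permutation. The lag-$k$ term of $Q_n$ then has permutation second moment at most
$$Cm^{-6}|\tilde X_1\tilde X_2^\top|^2|\tilde Y_1\tilde Y_2^\top|^2 .$$
For $M_n$ and $R_n$, apply Lemma 3(ii) with $u=C\sqrt{\log n}$ and a union bound. Here $x$ is a column of $\tilde X_1$ or the vector $\tilde X_1\mathbf1$, and $y$ is a column of $\tilde Y_1$.

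The critical values of $M_n,L_n,Q_n,R_n$ are therefore, in this order,
$$O\Big(\frac{\log^{3/2}n}{\sqrt n}\Big),\quad O_P\Big(\frac{K\lambda p}{\sqrt n}\Big),\quad O_P\Big(\frac{K\lambda p}n\Big),\quad O_P\Big(K\sqrt{\frac{\lambda p\log n}n}\Big).\tag{4.13}$$

**Step 5. Rejection.** In Case I, (4.11) and (4.13) show that $M_n$ rejects with probability tending to one. Consider Case II.

- For $l=1$, all $\sigma_{ij}=1$. By (4.9) and (4.11), $L_n\ge cp\delta_n\log n-O_P(K^{3/2}\lambda p/\sqrt n)$.
- For $l=2$, (4.9) and the Cauchy–Schwarz inequality give $g\ge c\delta_n\log n/\sqrt K\gg K\sqrt{\lambda p/n}$. By (4.12), $Q_n/g^2\to1$ in probability.
- For $l=3$, (4.10) and (4.11) give $R_n\ge c\delta_n\log n-O_P(K^{3/2}\sqrt{\lambda p/n})$.

In each case the statistic exceeds its critical value in (4.13) with probability tending to one. $\square$

### 4.3 Proof of Theorem 3

The following Poisson construction is a continuous counterpart of a random monotone formula. Its advantage is that the probability of covering a point depends only on the sum of the coordinates.

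**Lemma 4.** *Let $0<\delta\le1$, let $\theta>0$ be sufficiently small, and put $\Lambda(x)=\delta\exp(\theta\sum_{i=1}^dx_i-d\theta^2/2)$. Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $\theta^d\Lambda(y)\,dy$, and define the increasing set*
$$A=\{x:\ y\le x\text{ coordinatewise for some }y\in\Pi\}.$$
*Let $Z_1,\dots,Z_N$ be i.i.d. $N(0,I_d)$ and independent of $\Pi$. The variables $1(Z_t\in A)$ can be coupled with variables that, given the $Z_t$, are independent Bernoulli with means $1-e^{-\Lambda(Z_t)}$. The probability of any disagreement is at most $2N^2e^{-\theta d/2}$.*

**Proof.** The orthant $\{y\le x\}$ has intensity $\Lambda(x)$. For each $t$, replace $\Pi$ by a fresh independent copy on the part of $\{y\le Z_t\}$ shared with the other orthants. The resulting indicators have the required law. They differ from the original ones with probability at most $2\sum_{s\ne t}E\Lambda(Z_s\wedge Z_t)$. A Gaussian change of measure gives
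$$E\Lambda(Z_1\wedge Z_2)=\delta\{2\Phi(-\theta/\sqrt2)\}^d\le e^{-\theta d/2}$$
for small $\theta$. $\square$

**Step 1. The alternatives.** Let $b=\lceil\lambda/4\rceil$, let $D$ be the largest power of two with $2Db\le p$, and put $d=Db\ge p/4$. Set
$$w=50\log(np),\qquad\theta=w/d,\qquad\vartheta=w/\sqrt d\to0,\qquad\delta=\max\{\delta_n/(2c_0),\,1/n\}.$$
Then $\delta\le1/2$ and $\delta/r_{n,l}\to0$. We express the shocks on the standard normal scale.

There are $d$ *leaders*, arranged in $D$ groups of size $b$. There are also $d$ *followers*, arranged in $D$ groups of size $b$ if $l=1,2$, and in $d$ groups of size one if $l=3$. A leader $i$ and a follower $j$ in groups numbered $a$ are
$$\varepsilon_{t,i}=Z_{t,i}+\eta_{t,a},\qquad \varepsilon_{t,j}=Z'_{t,j}+O_{t,a},\qquad O_{t,a}=\eta'_{t,a}+H_{t,a}.$$
The variables $\eta,\eta'$ are independent standard normals included in $\zeta_t$. Any remaining series equal their own shocks. The labels are
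$$H_{t,a}=1(s_a\circ Z_{t-1}\in A_a).$$
Here $Z_t\in\mathbb R^d$ contains the shocks of the leaders, the $A_a$ are independent sets from Lemma 4, and $\circ$ is the coordinatewise product. The sign vector $s_a$ is constant on each leader group, and is chosen as follows.

- For $l=1$, all signs are positive.
- For $l=2$, the group signs are the rows of a fixed $D\times D$ Hadamard matrix, assigned to the follower groups by a uniform permutation.
- For $l=3$, all signs are positive, and only one uniformly chosen follower uses the label above. The other labels are independent Bernoulli variables included in $\zeta_t$, with the mean $\bar\psi$ defined next.

Let $S_a=d^{-1/2}s_a^\top Z_{t-1}\sim N(0,1)$, and put
$$\psi(S)=1-\exp(-\delta e^{\vartheta S-\vartheta^2/2}),\qquad\bar\psi=E\psi(S_a).$$
Then
$$c\delta\le\bar\psi\le\delta,\qquad\|\psi(S_a)-\bar\psi\|_4\le C\delta\vartheta .\tag{4.14}$$
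In the *idealized model*, the labels defined by the sets $A_a$ are replaced by conditionally independent Bernoulli variables with means $\psi(S_a)$. By Lemma 4, the law of $N$ consecutive pairs $(Z_{t-1},H_t)$, averaged over the sets, differs from its idealized version by at most
$$2pN^2(np)^{-25}\tag{4.15}$$
in total variation.

**Step 2. Membership in the alternative.** For fixed sets, the process is 1-dependent and so satisfies (C3). It satisfies (C1)(a) for $l=1,3$ and (C1)(b) for $l=2$. Condition (C2) holds with an absolute constant, since the labels are bounded and $\ell\{\Phi(x)\}\sim x^2/2$ as $x\to\infty$.

Consider the expectation, given the sets, of a product of at most four labels at one time. Its average over the sets is its idealized value. By (4.15) with $N=2$, its variance is at most $8p(np)^{-25}$. Chebyshev's inequality shows that, with probability tending to one, all these expectations are within $(np)^{-5}$ of their idealized values. Fix sets with this property.

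A follower whose label is defined by a set $A_a$ has
$$\xi_j=6\operatorname{var}(H_{t,a})\int\big[\Phi(y/\sqrt2)-\Phi\{(y-1)/\sqrt2\}\big]^2dF_j(y)\ge c\delta .$$
For a small absolute $c_0$, the signal is therefore at least $\delta_n$ in all three cases.

It remains to verify (C4). We use the inequality
$$\Big\|\sum_aW_a\Big\|_4^2\le\sqrt3\sum_a\|W_a\|_4^2,\tag{4.16}$$
valid for variables that are conditionally independent and conditionally centered. Leaders and followers at the same time are independent. Minkowski's inequality within groups and (4.16) between groups give (C4) for the leaders.

Let $W_a$ be the sum of the functions $\phi_j$ over follower group $a$. Then $\|W_a\|_4^2\le b\sum_{j\in a}\|\phi_j\|_4^2$. The terms $W_a-E(W_a\mid H_t)$ are handled by (4.16). Moreover,
$$E(W_a\mid H_t)=v_a(H_{t,a}-EH_{t,a}),\qquad|v_a|\le C\|W_a\|_2,$$
because $P(H_{t,a}=0)\ge1/3$ and the chi-square divergence of $N(1,1)$ from $N(0,1)$ is $e-1$. It suffices to prove
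$$\Big\|\sum_av_a(H_{t,a}-EH_{t,a})\Big\|_4\le C|v| .\tag{4.17}$$

The fourth power of the left side differs from its idealized value by at most $Cp^2(np)^{-5}|v|^4$. For $l=2,3$, the idealized labels are independent, and (4.16) applies. For $l=1$, condition on their common index $S$ and use (4.14) and (4.16). The resulting bound is $C|v|(1+\sqrt D\,\delta\vartheta)$. Since $\delta\le\min(1,\lambda/\sqrt n)$ for large $n$,
$$D\delta^2\vartheta^2=\delta^2w^2/b\le4w^2/\sqrt n\to0 .$$
This proves (4.17). The constructed process thus belongs to $H_a^{(l)}(\delta_n)$ with probability tending to one.

**Step 3. Indistinguishability.** By (4.15), we may work in the idealized model. Reveal the pairs consisting of the leaders at time $t-1$ and $O_t$, for $t=1,\dots,n+1$. Given the signs and the chosen follower, these pairs are i.i.d. The data are obtained from them by adding independent noise.

Let $P_0$ make the two members of each pair independent, with unchanged marginal laws. Under $P_0$ the data are white noise. Also, $P_0$ does not depend on the random permutation or the chosen follower. We show that the averaged alternative approaches $P_0$ in total variation.

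Let $\tilde S_a$ be the sum of the leaders at time $t-1$ with signs $s_a$, divided by $\sqrt{d(1+b)}$. It is standard normal. A covariance calculation shows that
$$S_a-(1+b)^{-1/2}\tilde S_a\quad\text{is independent of the leaders}.\tag{4.18}$$
Let $\varphi_0,\varphi_1$ be the $N(0,1)$ and $N(1,1)$ densities, and put
$$e(o)=\frac{\varphi_1(o)-\varphi_0(o)}{(1-\bar\psi)\varphi_0(o)+\bar\psi\varphi_1(o)} .$$
Under $P_0$, $e(O_{t,a})$ has mean zero and bounded variance. The density of $(S_a,O_{t,a})$ with respect to the product of its margins is $1+\{\psi(S_a)-\bar\psi\}e(O_{t,a})$. For $(\tilde S_a,O_{t,a})$, it is
$$1+E\{\psi(S_a)-\bar\psi\mid\tilde S_a\}\,e(O_{t,a}).\tag{4.19}$$
The maximal correlation of a Gaussian pair is its absolute correlation. Hence the variance $\chi$ of (4.19) under $P_0$ satisfies
$$\chi\le C\delta^2\vartheta^2/(1+b)\le C\delta^2\log^2n/(\lambda p).\tag{4.20}$$

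*The case $l=1$.* Write MI for mutual information. The Gaussian channel with correlation $r$ contracts relative entropy with respect to $N(0,1)$ by the factor $r^2$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Apply this to the conditional law of $S$ given $O_t$. By (4.18) and the conditional independence of the $O_{t,a}$ given $S$,
$$\mathrm{MI}(\text{leaders};O_t)=\mathrm{MI}(\tilde S;O_t)\le\frac{\mathrm{MI}(S;O_t)}{1+b}\le\frac{\sum_a\mathrm{MI}(S;O_{t,a})}{1+b}\le\frac{CD\delta^2\vartheta^2}{b}.$$
The relative entropy of the sample from $P_0$ is thus at most $Cn\delta^2\log^2n/\lambda^2\to0$.

*The case $l=2$.* Here $n\chi\to0$ by (4.20). The pairs $(S_a,\tilde S_a)$ are independent, by orthogonality of the Hadamard rows. For each permutation, the likelihood ratio is therefore the product of (4.19) over groups and times.

Multiply the likelihood ratios of two permutations and integrate under $P_0$. Both factors in the second term of (4.19) are centered. A cycle of length $h$ in the relative permutation consequently contributes $(1+\chi^h)^{n+1}\le1+2(n+1)\chi^h$. The joint factorial moments of the cycle counts of a uniform permutation are at most those of independent Poisson variables with means $1/h$. The second moment of the averaged likelihood ratio is therefore at most
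$$\exp\Big\{2(n+1)\sum_{h\ge1}\chi^h/h\Big\}\to1 .$$

*The case $l=3$.* Here $n\chi=o(\log n)$ by (4.20). The likelihood ratios of two different chosen followers have product with mean one under $P_0$. The chi-square divergence of their average is
$$\{(1+\chi)^{n+1}-1\}/d\to0,$$
because $d\ge n^{1/\kappa}/4$.

In each case, the average power of any level-$\alpha$ test is at most $\alpha+o(1)$. Together with Step 2, this proves the first assertion.

For bounded $\lambda$, take $b=1$ and omit $\eta$. Then $\tilde S_a=S_a$, and the bounds change only by constant factors. The labels defined by the sets $A_a$ are now functions of the observed leaders. Predictability from the observed past therefore equals $\xi_j$, which proves the last assertion. $\square$
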